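# Continuous Selections Computed by Primal-Dual Splitting Methods for Convex Multiparametric Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the optimizer that ADMM, the primal-dual hybrid gradient method or the proximal method of multipliers, with fixed step sizes, returns for a convex multiparametric quadratic program. Neither uniqueness nor a constraint qualification is assumed. From a fixed starting point, the limit of the primal iterates is continuous on an open set of parameters if and only if the problem has any continuous selection there. On a polytope where the optimal set mapping is lower semicontinuous, the primal iterates converge uniformly at rate $O(1/k)$ and are Hölder continuous with exponent $1/2$, uniformly in $k$. An example shows that both orders are optimal and that the limit can have infinite variation. With warm starts and parameters in such a polytope, the variation of the primal iterates is bounded in terms of that of the parameter, provided the cost vector varies within the range of the Hessian. We also prove an $O(1/k)$ bound on the primal-dual step with an absolute constant, after an initial phase whose length does not depend on the cost vector or the right-hand side.

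**Index Terms**—Multiparametric programming, continuous selection, quadratic programming, ADMM, model predictive control.

## I. INTRODUCTION

The multiparametric quadratic programs (mp-QP) of model predictive control can be solved explicitly [1]. For convex problems with several optimizers, Spjøtvold, Tøndel and Johansen [2] observed that the result may depend on the algorithm and may be discontinuous, even when a continuous selection exists. Their remedy is to minimize the norm over the optimal set, which gives a continuous selection if the optimal set mapping is continuous.

Larger problems are solved online, often by the alternating direction method of multipliers (ADMM) [3], the primal-dual hybrid gradient method (PDHG) [4] or the proximal method of multipliers [5]. These methods have no rule for breaking ties. We ask whether the selection they compute is nevertheless continuous.

The continuity of the optimal set itself is well studied [6], [7], [8]. The difficulty is that the methods also update multipliers, and the optimal multipliers can jump where the primal optimal set is continuous. Near such parameters, primal-dual convergence is arbitrarily slow.

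Existing convergence results do not overcome this. The general bound on the step is $O(k^{-1/2})$, which is tight for monotone inclusions [9], [10]. The order $1/k$ is known for proximal minimization [11] and for modified iterations such as Halpern's [12]. For linear and quadratic programs convergence is eventually linear [13], [14], [15], but the bounds are not uniform in the parameter. Worst-case residuals can be certified numerically for a given number of steps [16]. The sensitivity of the iterates has been analyzed under a contraction assumption [17]. Tracking results assume strong regularity [18] or slowly moving fixed points [19].

For fixed step sizes and exact arithmetic, we prove the following.

1. For every solvable convex QP, step $k>k_0$ has length at most $8R/(k-k_0)$ in the metric of the method. Here $R$ is the initial distance to a primal-dual solution, and $k_0$ depends only on the Hessian, the constraint matrix and the step sizes (Theorem 1).
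2. On a polytope where the optimal set mapping is lower semicontinuous, the primal iterates from a fixed start converge uniformly at rate $O(1/k)$ and are uniformly $1/2$-Hölder (Theorem 2). On an open set, their limit is continuous whenever any selection is (Theorem 3).
3. On such a polytope, if the parameter moves by at most $\delta$ per iteration, the primal tracking error is $O(1/k+\sqrt\delta)$. If the cost vector varies within the range of the Hessian, the variation of the primal iterates is at most a constant times one plus that of the parameter (Theorem 4).

All these orders are attained by PDHG and ADMM on a linear program with two variables. In the same example the computed selection has infinite variation, so it has no finite polyhedral representation.

The range condition holds in linear model predictive control with convex quadratic, linear or soft-constraint costs. There, restarting the solver from a fixed point gives a continuous control law that may oscillate infinitely often. Warm starting bounds the variation of the input in terms of that of the state.

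## II. PRELIMINARIES

### A. Problem setup

Consider

$$\min_{x\in\mathbb R^n}\Big\{f(x,\theta)\triangleq\tfrac12x^THx+(c+F\theta)^Tx\ \Big|\ Ax\le b+S\theta\Big\},\tag{1}$$

where $H=H^T\succeq0$, $A\in\mathbb R^{q\times n}$ and $\theta\in\mathbb R^s$. Let $X^*(\theta)$ be the optimal set, and let $\Theta^*\neq\emptyset$ be the set of parameters for which it is nonempty. The Euclidean norm is $|\cdot|$. For $M\succeq0$ we write $\langle y,y'\rangle_M=y^TMy'$ and $\|y\|_M^2=y^TMy$.

We also treat the cost vector $g$ and the right-hand side $h$ as free *data* $d=(g,h)$. Problem (1) has data $d(\theta)=(c+F\theta,b+S\theta)$. Let $X(d)$ be the primal optimal set, and let $\Lambda(d)$ consist of the $\lambda$-parts of the solutions of the dual problem

$$\min_{y,\lambda}\big\{\tfrac12y^THy+h^T\lambda\ \big|\ Hy+A^T\lambda=-g,\ \lambda\ge0\big\}.\tag{2}$$

With $N_+$ the normal cone to $\mathbb R^q_+$, define the monotone operator

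$$\mathcal K(x,\lambda)\triangleq\big(Hx+A^T\lambda,\ -Ax+N_+(\lambda)\big).$$

By QP duality,

$$Z(d)\triangleq\{z\mid0\in\mathcal K(z)+d\}=X(d)\times\Lambda(d).$$

This set is nonempty exactly when both problems are feasible, that is, when $d$ belongs to the product

$$\mathcal D\triangleq\mathcal D_1\times\mathcal D_2,\qquad\mathcal D_1=\operatorname{range}H-A^T\mathbb R^q_+,\qquad\mathcal D_2=\operatorname{range}A+\mathbb R^q_+.$$

It is also standard that, for any $\bar x\in X(d)$,

$$X(d)=\{x\mid Ax\le h,\ Hx=H\bar x,\ g^Tx=g^T\bar x\}.\tag{3}$$

The letter $C$ denotes constants that may change from line to line. They never depend on the iteration index or on the parameter values under consideration.

### B. Polyhedral point-to-set maps

**Definition 1:** A point-to-set map $Y$ is *polyhedral* if its graph is a finite union of polyhedra. On a set where its values are nonempty, $Y$ is *lower semicontinuous* (l.s.c.) if $a\mapsto\operatorname{dist}(y,Y(a))$ is upper semicontinuous relative to that set for every $y$. Lipschitz continuity refers to the Hausdorff distance.

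We use two classical results.

- **Hoffman [20].** For every matrix $B$ there is $C$ such that $\operatorname{dist}(y,\{y'\mid By'\le e\})\le C|(By-e)_+|$ whenever the set is nonempty.
- **Robinson [21].** For every polyhedral $Y$ there is $L_Y$ with the following property. For each $a$ and all $a'$ sufficiently close to $a$, every point of $Y(a')$ is within $L_Y|a'-a|$ of $Y(a)$.

The next lemma collects essentially known consequences, see [7], [8]. We prove it because the uniformity of the constants matters.

**Lemma 1:**

(i) A polyhedral map $Y$ that is l.s.c. on a convex set is $L_Y$-Lipschitz there.

(ii) The map $d\mapsto HX(d)$ is single-valued and Lipschitz on $\mathcal D$. Also, $\operatorname{dist}(0,Z(d))\le C|d|$ on $\mathcal D$.

(iii) There is $L$, depending only on $H$ and $A$, such that $X(g,\cdot)$ is $L$-Lipschitz on $\mathcal D_2$ for every $g\in\mathcal D_1$, and $\Lambda(\cdot,h)$ is $L$-Lipschitz on $\mathcal D_1$ for every $h\in\mathcal D_2$.

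(iv) If $\operatorname{range}F\subseteq\operatorname{range}H$, then $(\theta,h)\mapsto X(c+F\theta,h)$ is Lipschitz on $\Theta^*\times\mathcal D_2$. In particular, $X^*$ is l.s.c. on $\Theta^*$.

*Proof:* (i) Let $a_t=(1-t)a_0+ta_1$, $y\in Y(a_0)$ and $\chi(t)=\operatorname{dist}(y,Y(a_t))$. Robinson's result gives
$$\chi(t)\le\chi(t')+L_Y|a_1-a_0|\,|t-t'|$$
for $t'$ near $t$. Since $\chi$ is also upper semicontinuous, it is continuous. Its left Dini derivatives are at most $L_Y|a_1-a_0|$, so $\chi(1)\le L_Y|a_1-a_0|$.

(ii) Fixing the complementarity pattern turns the optimality conditions into a linear system with a fixed matrix and a right-hand side linear in $d$. Thus $Z$ and $X$ are polyhedral, and Hoffman's bound gives the distance estimate. The map $HX$ is single-valued by (3), continuous by Robinson's result, and Lipschitz by (i).

(iii) Fix $g$. The map $h\mapsto g^TX(g,h)$ is also single-valued and polyhedral, hence continuous. By (3) and Hoffman's bound, $X$ is l.s.c. on $\{g\}\times\mathcal D_2$. Part (i) gives the constant $L_X$, which is independent of $g$. The same argument applies to (2), where $g$ enters only the right-hand side.

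(iv) If $F=HG$, then $X(c+F\theta,h)=X(c,h+AG\theta)-G\theta$. Apply (iii). ■

**Lemma 2 (Uniform primal error bound):** Let $a\mapsto d(a)\in\mathcal D$ be affine on a polyhedron $\mathcal P$, and let $X(d(\cdot))$ be l.s.c. on $\mathcal P$. Then, for all $a\in\mathcal P$, all $u$ and all $x\in X(d(a)-u)$,

$$\operatorname{dist}\big(x,X(d(a))\big)\le C\big(1+|x|+|d(a)|\big)|u|.$$

*Proof:* The admissible triples $(x,a,u)$ form a finite union of polyhedra. Their projections onto $u$ are closed. Hence there is $\gamma>0$ such that any of these polyhedra containing a point with $|u|\le\gamma$ also contains one with $u=0$.

If $|u|\le\gamma$, Hoffman's bound gives an admissible triple $(\bar x,\bar a,0)$ within $C|u|$ of $(x,a,u)$. By Lemma 1(i), $\bar x$ is within $C|\bar a-a|\le C|u|$ of $X(d(a))$. If $|u|>\gamma$, use Lemma 1(ii). ■

### C. The iteration

We write the methods as preconditioned proximal point iterations, following [22], [23]. Fix $\alpha\in(0,2)$ and a symmetric matrix

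$$M=\begin{bmatrix}Q&\kappa A^T\\ \kappa A&D\end{bmatrix}\succeq0,\qquad Q\succ0,\quad D\succ0,\quad\kappa\in\mathbb R.$$

Given $z^k=(x^k,\lambda^k)$ and data $d^k=(g^k,h^k)\in\mathcal D$, compute $\hat z^k=(\hat x^k,\hat\lambda^k)$ and $z^{k+1}$ from

$$M(z^k-\hat z^k)\in\mathcal K(\hat z^k)+d^k,\qquad z^{k+1}=(1-\alpha)z^k+\alpha\hat z^k.\tag{4}$$

With $D=\beta^{-1}I$, this includes the following methods and their relaxed versions.

- The proximal method of multipliers has $\kappa=0$ and $Q=\tau^{-1}I$.
- PDHG has $\kappa=\pm1$ and $Q=\tau^{-1}I$, where $\tau\beta\|A\|^2\le1$.
- ADMM for the splitting $Ax=y$, $y\le h$ has $\kappa=1$ and $Q=\sigma I+\beta A^TA$, after $y$ is eliminated and the multiplier index is shifted by one. We allow $\sigma>0$, as in [3], and also $\sigma=0$ if $A$ has full column rank.

Throughout, put

$$r^k\triangleq z^k-\hat z^k,\qquad\rho_k\triangleq\|r^k\|_M,\qquad u^k=(p^k,v^k)\triangleq Mr^k,\qquad w^k\triangleq M^{1/2}z^k.$$

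By (4), each $\hat z^k$ solves a perturbed problem exactly:

$$\hat z^k\in Z(d^k-u^k).\tag{5}$$

Call a map $T$ *averaged* if $T=(1-\frac\alpha2)I+\frac\alpha2U$ with $U$ nonexpansive. Such a map satisfies

$$|Tw-Tw'|^2\le|w-w'|^2-\tfrac{2-\alpha}{\alpha}\big|(w-Tw)-(w'-Tw')\big|^2.\tag{6}$$

**Lemma 3 (Standard properties):** The map $J\triangleq(M+\mathcal K)^{-1}$ is everywhere defined, single-valued, Lipschitz and piecewise affine. We have $w^{k+1}=T_{d^k}(w^k)$, where

$$T_d(w)\triangleq(1-\alpha)w+\alpha M^{1/2}J(M^{1/2}w-d)$$

is averaged. If $d^k=d$ for all $k$, then $z^k$ converges to a point of $Z(d)$, and for every $z^*\in Z(d)$,

$$\|z^{k+1}-z^*\|_M^2\le\|z^k-z^*\|_M^2-\alpha(2-\alpha)\rho_k^2,\tag{7}$$

$$\rho_{k+1}^2\le\rho_k^2-\tfrac{2-\alpha}{\alpha}\|r^{k+1}-r^k\|_M^2.\tag{8}$$

*Proof:* Eliminating $x$ from the inclusion defining $J$ leaves a QP over $\lambda\ge0$ with Hessian

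$$\big[D-\kappa^2A(Q+H)^{-1}A^T\big]+A(Q+H)^{-1}A^T.$$

Both terms are positive semidefinite, the first because $M\succeq0$. A null vector therefore satisfies $A^T\lambda=0$ and $D\lambda=0$. So the QP is strictly convex, which proves the assertions on $J$.

Monotonicity of $\mathcal K$ makes $w\mapsto M^{1/2}J(M^{1/2}w-d)$ firmly nonexpansive, so $T_d$ is averaged. Applying (6) to the pairs $(w^k,M^{1/2}z^*)$ and $(w^k,w^{k+1})$ gives (7) and (8).

By (7), $\hat z^k=J(Mz^k-d)$ is bounded and $u^k\to0$. A cluster point $\bar z$ of $\hat z^k$ lies in $Z(d)$ by (5), and (7) forces $\|z^k-\bar z\|_M\to0$. Hence $\hat z^k\to J(M\bar z-d)=\bar z$. Since $|1-\alpha|<1$, also $z^k\to\bar z$. ■

When $M$ is singular, we pass from $\rho_k$ to $|r^k|$ as follows. The identity $r^{k+1}=(1-\alpha)r^k+\hat z^k-\hat z^{k+1}$ and the Lipschitz continuity of $J$ give

$$|r^{k+1}|\le|1-\alpha|\,|r^k|+C\big(\rho_k+|d^{k+1}-d^k|\big).\tag{9}$$

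## III. A CONVERGENCE RATE THAT IS UNIFORM IN THE DATA

The operator $\mathcal K+d$ is in general not a subdifferential. However, Lemma 1(iii) shows that any value $u$ of this operator is a subgradient of the duality gap at a point at most $L|u|$ away. This is enough to recover the rate of proximal minimization.

**Theorem 1 (Uniform rate):** Let $L$ be any constant for which Lemma 1(iii) holds, and put

$$B\triangleq\frac{(1+L\|M\|)^2}{\alpha(2-\alpha)},\qquad k_0\triangleq\lceil6B\ln B\rceil.$$

For all constant data $d\in\mathcal D$, all $z^0$ and all $z^*\in Z(d)$,

$$\|z^{k+1}-z^k\|_M\le\frac{8\,\|z^0-z^*\|_M}{k-k_0},\qquad k>k_0.\tag{10}$$

*Proof:* Put $R=\|z^0-z^*\|_M$ and $m=1+L\|M\|$. By (7) we may assume $R>0$.

Let $\varphi(x)$ be the primal objective, set to $+\infty$ outside the feasible set. Let $\psi(\lambda)$ be the infimum over $y$ in (2), set to $+\infty$ where (2) is infeasible. The convex function $\Phi(x,\lambda)=\varphi(x)+\psi(\lambda)$ is minimized at $z^*$. The minimizers of $\Phi(z)-(u^j)^Tz$ form the set

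$$X(g-p^j,h)\times\Lambda(g,h-v^j).$$

This set is nonempty by (5) and the product form of $\mathcal D$. By (5) and Lemma 1(iii), it contains a point $\tilde z^j$ with $|\tilde z^j-\hat z^j|\le L|u^j|$. Put $e^j=z^{j+1}-\tilde z^j$. Since $z^{j+1}=\hat z^j+(1-\alpha)r^j$,

$$Mr^j\in\partial\Phi(\tilde z^j),\qquad\|e^j\|_M\le m\rho_j.$$

Define $E_j=\Phi(\tilde z^j)-\Phi(z^*)+\langle r^j,e^j\rangle_M$. The subgradient inequality and (7) give

$$-m\rho_j^2\le E_j\le\langle r^j,z^{j+1}-z^*\rangle_M\le R\rho_j-\alpha\rho_j^2.\tag{11}$$

For $j\ge1$, the subgradient inequality also gives

$$\begin{aligned}\alpha\rho_j^2&=\langle r^j,\tilde z^{j-1}-\tilde z^j\rangle_M+\langle r^j,e^{j-1}-e^j\rangle_M\\&\le E_{j-1}-E_j+\langle r^j-r^{j-1},e^{j-1}\rangle_M.\end{aligned}$$

Let $P_k=\sum_{j\ge k}\rho_j^2$, which is finite by (7). Sum the last inequality over $j>k$. Using (11), the Cauchy–Schwarz inequality and (8), we obtain

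$$\alpha P_k\le R\rho_k+m\rho_k\sqrt{\frac{\alpha P_k}{2-\alpha}}\le R\rho_k+\frac\alpha2P_k+\frac{m^2\rho_k^2}{2(2-\alpha)}.$$

With $a=2R/\alpha$, this becomes

$$P_k\le a\rho_k+B\rho_k^2,\qquad\text{where }\rho_k^2=P_k-P_{k+1}.\tag{12}$$

Suppose that $B\rho_k>a$. Since $\rho_j$ is nonincreasing, (12) gives $P_{j+1}\le(1-\frac1{2B})P_j$ for $j\le k$. By (7), $P_0\le Ba^2$. Therefore

$$a^2/B^2<P_k\le Ba^2\exp\big(-k/(2B)\big),$$

and so $k<6B\ln B$.

Consequently $P_k\le2a\rho_k$ for $k\ge k_0$. For such $k$, as long as $P_{k+1}>0$,

$$\frac1{P_{k+1}}-\frac1{P_k}\ge\frac{\rho_k^2}{P_k^2}\ge\frac1{4a^2}.$$

It follows that $j\rho_{k_0+2j-1}^2\le P_{k_0+j}\le4a^2/j$ for $j\ge1$. Taking $j=\lceil(k-k_0)/2\rceil$ yields $\rho_k\le4a/(k-k_0)$, which is (10). ■

**Remark 1:** By (5), the residual of the optimality conditions at $\hat z^k$ is at most $\|M\|^{1/2}\rho_k$. If $H=0$ and $A\ne0$ is totally unimodular, one may take $L=\max\{n,q\}^{3/2}$ by [24, Theorem 10.5]. For PDHG with $\alpha=1$ and $\tau=\beta=1/\|A\|$, the number $k_0$ is then polynomial in $n$ and $q$, for arbitrary real costs and right-hand sides.

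## IV. SEPARATING THE PRIMAL ITERATES FROM THE MULTIPLIERS

The bound (10) is not summable, and a small step does not imply that $z^k$ is close to its limit. We show that the primal iterates cannot travel far once they are nearly optimal and the step is small, although the multipliers can.

### A. Variation of the steps

The following lemma is known in the theory of paracontracting matrices [25]. We include a proof.

**Lemma 4:** Let $\mathcal T$ be a finite set of averaged matrices. There is a norm $V$, with $|w|\le V(w)\le C_V|w|$, such that

$$V(Tw)+|w-Tw|\le V(w)\qquad\text{for all }T\in\operatorname{conv}\mathcal T.\tag{13}$$

*Proof:* We first show, by induction on the size of $\mathcal T$, that every trajectory $w_{j+1}=T_jw_j$ with $T_j\in\mathcal T$ has length at most $C|w_0|$. The empty family is trivial.

For $\mathcal S\subseteq\mathcal T$, let $W_{\mathcal S}$ be the common fixed space of $\mathcal S$. A nonexpansive matrix and its transpose have the same fixed vectors. Thus $W_{\mathcal T}^\perp$ is invariant, and we may assume that the trajectory lies in it.

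Cut the trajectory into successive shortest blocks that use every matrix, possibly followed by an incomplete block. By induction, the length of a block is at most $C$ times the norm of its first point.

Consider a complete block from $w$ to $w'$, and put $t^2=|w|^2-|w'|^2$. By (6), each of its steps has length at most $Ct$. Let $\mathcal S$ be the set of matrices used so far in the block. The distance to $W_{\mathcal S}$ is initially zero, and it does not increase when a member of $\mathcal S$ is applied. When a new matrix $T$ is applied to a point $y$,

$$\operatorname{dist}(Ty,W_{\mathcal S\cup\{T\}})\le\operatorname{dist}(y,W_{\mathcal S\cup\{T\}})\le C\big(\operatorname{dist}(y,W_{\mathcal S})+|y-Ty|\big),$$

because seminorms with the same kernel are equivalent. This happens $|\mathcal T|$ times, so $|w'|\le Ct$. Each complete block therefore reduces the norm by a fixed factor, and the lengths of the blocks sum to at most $C|w_0|$.

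Let $V(w)$ be $|w|$ plus the supremum of the lengths of finite trajectories from $w$. This is a norm, and it satisfies (13) for $T\in\mathcal T$. The left side of (13) is convex in $T$, which completes the proof. ■

Put $\Delta^k\triangleq w^k-w^{k+1}=\alpha M^{1/2}r^k$. Part (ii) of the next lemma is related to Meshulam's theorem on products of affine projections [26].

**Lemma 5:** There is a norm $V$ as in Lemma 4, depending only on $H,A,M,\alpha$, such that the following hold for every sequence $d^k\in\mathcal D$.

(i) With $V_k\triangleq V(\Delta^k)$,

$$V_{k+1}+|\Delta^{k+1}-\Delta^k|\le V_k+C|d^{k+1}-d^k|.\tag{14}$$

(ii) $|z^k|+|\hat z^k|\le C\big(|z^0|+\sup_j|d^j|\big)$.

*Proof:* Let $J_i$ be the linear parts of the pieces of $J$. Let $\mathcal T$ consist of those matrices $(1-\alpha)I+\alpha M^{1/2}J_iM^{1/2}$ that are averaged, together with their transposes. This family is independent of $d$. The closed full-dimensional regions of $T_d$ cover the space, and their linear parts belong to $\mathcal T$. Following the segment from $w'$ to $w$ gives

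$$T_d(w)-T_d(w')=\bar T(w-w')\quad\text{for some }\bar T\in\operatorname{conv}\mathcal T.\tag{15}$$

(i) Since $T_d$ is Lipschitz in $d$, (15) gives $|\Delta^{k+1}-\bar T\Delta^k|\le C|d^{k+1}-d^k|$ for some such $\bar T$. Apply (13).

(ii) By Lemma 1(ii), $T_{d^j}$ has a fixed point $\bar w^j$ with $|\bar w^j|\le C|d^j|$. By (15), $w^{j+1}=\bar T_jw^j+(I-\bar T_j)\bar w^j$. Take a unit vector $y^k$ and define $y^j=\bar T_j^Ty^{j+1}$ for $j<k$. Then

$$(y^k)^Tw^k=(y^0)^Tw^0+\sum_{j<k}(y^{j+1}-y^j)^T\bar w^j.$$

By (13), $\sum_j|y^{j+1}-y^j|\le C_V$. This bounds $w^k$, hence $\hat z^k=J(M^{1/2}w^k-d^k)$, and hence $z^k$ by (4). ■

### B. The primal iterates as a proximal sequence

Define

$$Y_k\triangleq X(g^k,h^k-v^k),\qquad\eta^k\triangleq\kappa Q^{-1}A^T(\lambda^k-\hat\lambda^k).$$

The set $Y_k$ is nonempty by (5) and the product form of $\mathcal D$. The next lemma shows that the primal iterates behave like a proximal method with the moving target $Y_k$ and errors $\eta^k$.

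**Lemma 6:** For every $y\in Y_k$,

$$\|x^{k+1}+(1-\alpha)\eta^k-y\|_Q^2\le\|x^k+\eta^k-y\|_Q^2-\alpha(2-\alpha)\|Q^{-1}p^k\|_Q^2.\tag{16}$$

Moreover, for $K\ge k$,

$$\sum_{j=k}^{K}|\eta^j|+\sum_{j=k}^{K-1}|u^{j+1}-u^j|\le C\Big(|r^k|+\sum_{j=k}^{K-1}|d^{j+1}-d^j|\Big).\tag{17}$$

*Proof:* Put $\pi=Q^{-1}p^k=x^k-\hat x^k+\eta^k$. Then

$$x^k+\eta^k=\hat x^k+\pi,\qquad x^{k+1}+(1-\alpha)\eta^k=\hat x^k+(1-\alpha)\pi.$$

The points $\hat x^k$ and $y$ are optimal over the same feasible set, for the cost vectors $g^k-p^k$ and $g^k$ respectively. Adding the two optimality inequalities gives $\langle\pi,\hat x^k-y\rangle_Q\ge0$. Expanding the squares proves (16).

Since $u^j=\alpha^{-1}M^{1/2}\Delta^j$, summing (14) bounds the second sum in (17). For the first sum, (5) gives $A^T\hat\lambda^j=p^j-g^j-H\hat x^j$. By Lemma 1(ii),

$$|A^T(\hat\lambda^{j+1}-\hat\lambda^j)|\le C\big(|u^{j+1}-u^j|+|d^{j+1}-d^j|\big).$$

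Finally,
$$\eta^{j+1}=(1-\alpha)\eta^j+\kappa Q^{-1}A^T(\hat\lambda^j-\hat\lambda^{j+1}).$$
Take norms and sum, using $|1-\alpha|<1$ and $|\eta^k|\le C|r^k|$. ■

**Proposition 1:** There is $C$, depending only on $H,A,M,\alpha$, such that for all constant data $d\in\mathcal D$, all $x^*\in X(d)$ and all $j\ge k$,

$$\|x^j-x^*\|_Q\le\|x^k-x^*\|_Q+C|r^k|.\tag{18}$$

*Proof:* By Lemma 1(iii), we can choose $y^i\in Y_i$ for $i\ge k$ with

$$|y^k-x^*|\le L|v^k|,\qquad|y^{i+1}-y^i|\le L|v^{i+1}-v^i|.$$

By (17), all $y^i$ are within $C|r^k|$ of $x^*$. By (16),

$$\|x^{i+1}-y^{i+1}\|_Q\le\|x^i-y^i\|_Q+2\|\eta^i\|_Q+\|y^{i+1}-y^i\|_Q.$$

Sum over $i$ and apply (17) again. ■

Unlike (7), inequality (18) does not involve the distance to the optimal multipliers.

## V. ON THE CONTINUITY OF THE COMPUTED SELECTION

### A. Fixed starting point

Fix $z^0$. Let $x^k(\theta)$ be the primal iterates of (4) with constant data $d(\theta)$, and let $x^\infty(\theta)\in X^*(\theta)$ be their limit.

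**Theorem 2 (Uniform convergence and Hölder continuity):** Let $X^*$ be l.s.c. on a polytope $\Theta_0\subseteq\Theta^*$. There is $C$ such that, for all $\theta,\theta'\in\Theta_0$,

$$|x^k(\theta)-x^\infty(\theta)|\le\frac C{k+1},\qquad0\le k<\infty,\tag{19}$$

$$|x^k(\theta)-x^k(\theta')|\le C|\theta-\theta'|^{1/2},\qquad0\le k\le\infty.\tag{20}$$

*Proof:* By Lemmas 1(ii) and 5(ii), the iterates and the distance from $z^0$ to $Z(d(\theta))$ are bounded uniformly on $\Theta_0$. Theorem 1 gives $\rho_k\le C/(k+1)$, and (9) then gives $|r^k|\le C/(k+1)$. By (5) and Lemma 2,

$$\operatorname{dist}(x^k,X^*(\theta))\le|r^k|+C|u^k|\le\frac C{k+1}.$$

Proposition 1, with $x^*$ an optimizer nearest to $x^k$, yields

$$|x^j(\theta)-x^k(\theta)|\le\frac C{k+1},\qquad k\le j\le\infty.\tag{21}$$

This proves (19).

Let $\delta=|\theta-\theta'|>0$. The map $T_d$ is nonexpansive in $w$ and Lipschitz in $d$, so $|w^k(\theta)-w^k(\theta')|\le Ck\delta$. The Lipschitz continuity of $J$ and (4) then give $|x^k(\theta)-x^k(\theta')|\le Ck\delta$.

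Put $K=\lceil\delta^{-1/2}\rceil$. Since $\Theta_0$ is bounded, $K\delta\le C\sqrt\delta$, which proves (20) for $k\le K$. For $k>K$, compare both iterates with iterate $K$ using (21). The resulting bound is $CK\delta+C/K\le C\sqrt\delta$. ■

**Theorem 3 (Continuous selection):** For an open subset $\Omega$ of $\mathbb R^s$ contained in $\Theta^*$, the following are equivalent:

(a) $X^*$ has a continuous selection on $\Omega$;

(b) $X^*$ is l.s.c. on $\Omega$;

(c) $x^k$ converges locally uniformly on $\Omega$;

(d) $x^\infty$ is continuous on $\Omega$.

*Proof:* Theorem 2, applied to small cubes, shows that (b) implies (c). Each $x^k$ is continuous, so (c) implies (d). Clearly (d) implies (a).

Suppose that $\xi$ is a continuous selection. Take $\theta\in\Omega$, $y\in X^*(\theta)$ and $e\in\mathbb R^s$, and put $\theta_t=\theta+te$ for small $t>0$. By Lemma 1(iii) there are $y_t\in X(c+F\theta,b+S\theta_t)$ with $y_t\to y$.

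The points $y_t$ and $\xi(\theta_t)$ minimize $f(\cdot,\theta)$ and $f(\cdot,\theta_t)$ over the same set. Adding the two optimality inequalities gives $e^TF^T(\xi(\theta_t)-y_t)\le0$. Let $t\to0$. Since $e$ is arbitrary, $F^Ty=F^T\xi(\theta)$. Together with (3), this shows that

$$X^*(\theta)=\{x\mid Ax\le b+S\theta,\ Hx=H\xi(\theta),\ F^Tx=F^T\xi(\theta),\ c^Tx=c^T\xi(\theta)\}.$$

This system has a fixed matrix and a continuous right-hand side, so Hoffman's bound gives (b). ■

**Remark 2:** Openness is needed. The problem $\min\{\theta x\mid0\le x\le1\}$ has the continuous selection $0$ on $[0,1]$. From $x^0=1/2$ and $\lambda^0=0$, the limit is $1/2$ at $\theta=0$ and $0$ for $\theta>0$.

### B. Warm starts

Now let $d^k=d(\theta^k)$, so that the iteration continues from its current state when the parameter changes. Parameter values may be repeated, which allows any number of iterations per sample.

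**Theorem 4 (Tracking and variation):** Let $X^*$ be l.s.c. on a polytope $\Theta_0\subseteq\Theta^*$, and fix $z^0$. There is $C$ such that the following hold for every sequence $\theta^k\in\Theta_0$ and every $\delta\ge0$.

(i) If $|\theta^{k+1}-\theta^k|\le\delta$ for all $k$, then

$$\operatorname{dist}(x^k,X^*(\theta^k))\le C\Big(\frac1{k+1}+\sqrt\delta\Big).\tag{22}$$

(ii) If $\operatorname{range}F\subseteq\operatorname{range}H$, then for all $K$,

$$\sum_{k=0}^{K}|x^{k+1}-x^k|\le C\Big(1+\sum_{k=0}^{K-1}|\theta^{k+1}-\theta^k|\Big).\tag{23}$$

*Proof:* All iterates are uniformly bounded by Lemma 5(ii).

(i) We may assume $\delta\le\operatorname{diam}\Theta_0$. The mean of $\Delta^k,\dots,\Delta^{k+K-1}$ is $(w^k-w^{k+K})/K$. By (14), each of these vectors is within $V_k-V_{k+K}+CK\delta$ of $\Delta^k$. Hence

$$V_k/C_V\le|\Delta^k|\le C/K+V_k-V_{k+K}+CK\delta.$$

With $\mu=1-1/C_V$, we obtain

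$$V_{k+K}\le\mu V_k+C/K+CK\delta,\qquad k\ge0,\ K\ge1.\tag{24}$$

Put $\omega_k=1/(k+1)+\sqrt\delta$, and fix $\varepsilon>0$ with $\mu<1-\varepsilon$. If $\omega_k>\varepsilon$, then $V_k/\omega_k\le C$. Otherwise let $K=\lfloor\varepsilon/\omega_k\rfloor$. Then

$$1\le K\le k,\qquad\frac1K\le\frac{2\omega_k}\varepsilon,\qquad K\delta\le\omega_k,\qquad\omega_{k-K}\le\frac{\omega_k}{1-\varepsilon}.$$

Applying (24) at index $k-K$ gives

$$\frac{V_k}{\omega_k}\le\frac\mu{1-\varepsilon}\,\frac{V_{k-K}}{\omega_{k-K}}+C.$$

By induction, $V_k\le C\omega_k$. Then (9) gives $|r^k|\le C\omega_k$, and (22) follows from (5) and Lemma 2.

(ii) By Lemma 1(iv), Lemma 2 applies to the map $(\theta,h)\mapsto(c+F\theta,h)$ on $\Theta_0\times\mathcal D_2$. Taking $h=h^k-v^k$ and $u=(p^k,0)$ gives $\operatorname{dist}(\hat x^k,Y_k)\le C|p^k|$.

Let $t_k$ be the $Q$-distance from $x^k+\eta^k=\hat x^k+Q^{-1}p^k$ to $Y_k$. Then $t_k\le C|p^k|$. Apply (16) with $y$ the nearest point. It shows that $|p^k|\le Ct_k$, and that the $Q$-distance from $x^{k+1}+(1-\alpha)\eta^k$ to $Y_k$ is at most $\nu t_k$ for a constant $\nu<1$. By Lemma 1(iv),

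$$t_{k+1}\le\nu t_k+C\big(|\eta^k|+|\eta^{k+1}|+|\theta^{k+1}-\theta^k|+|v^{k+1}-v^k|\big).$$

Summing and using (17) bounds $\sum_{k\le K}(t_k+|\eta^k|)$ by the right side of (23). The result follows because

$$|x^{k+1}-x^k|=\alpha|Q^{-1}p^k-\eta^k|\le C(t_k+|\eta^k|).\qquad■$$

## VI. EXAMPLE

The following problem shows that the orders above cannot be improved for the class (4). For $\theta\in[0,1/3]$, consider

$$\min_{x\in\mathbb R^2}\Big\{x_1\ \Big|\ -x_1\le\theta,\quad-x_1\le-\theta,\quad\tfrac12(x_1-x_2)\le\tfrac34\theta\Big\}.\tag{25}$$

Here $F=0$ and $X^*(\theta)=\{\theta\}\times[-\theta/2,\infty)$. The minimum norm selection of [2] is the linear function $(\theta,0)$.

Take $\alpha=\kappa=1$, $Q=\frac52I$ and $D=I$. This is admissible because $\|A\|^2<2.3$. Iteration (4) is then PDHG:

$$\lambda^{k+1}=(\lambda^k+Ax^k-h)_+,\qquad x^{k+1}=x^k-\tfrac25\big(c+A^T(2\lambda^{k+1}-\lambda^k)\big).\tag{26}$$

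Start from $x^0=0$ and $\lambda^0=(\frac12,\frac12,0)$, which is a solution for $\theta=0$.

**Proposition 2 (Sharpness):** For integers $m\ge3$,

$$x_2^\infty(1/m)=0\ \text{ if $m$ is odd},\qquad x_2^\infty(1/m)\ge\frac1{200m}\ \text{ if $m$ is even}.\tag{27}$$

Thus $x^\infty$ has infinite variation on $[0,1/3]$ and is not Hölder continuous with any exponent above $1/2$. The order $1/k$ in (10) and (19) and the order $\sqrt\delta$ in (22) are also attained.

*Proof:* Let $\theta=1/m$ and $K=\lfloor m/2\rfloor$. By (26),

$$x^k=0,\qquad\lambda^k=\big(\tfrac12-k\theta,\ \tfrac12+k\theta,\ 0\big),\qquad k\le K.\tag{28}$$

Put $\phi=1$ for even $m$ and $\phi=\frac12$ for odd $m$. The next iterate is $\lambda^{K+1}=(0,1+\phi\theta,0)$ and $x^{K+1}=(0.8\phi\theta,0)$.

Write $x_1^{K+j}=\theta(1+e_j)$ and $\lambda_2^{K+j}=1+\theta\ell_j$ for $j\ge1$. As long as $\lambda_1=\lambda_3=0$ and the projection does not affect $\lambda_2$,

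$$e_{j+1}=0.2e_j+0.4\ell_j,\qquad\ell_{j+1}=\ell_j-e_j.\tag{29}$$

Let $a_j$ be the first component of the solution of (29) starting from $(-1,0)$ at $j=0$. This solution equals $(-0.2,1)$ at $j=1$, so by linearity

$$e_j=(1-\phi)a_{j-1}+\phi a_j.$$

We have $a_{j+2}=1.2a_{j+1}-0.6a_j$ and

$$(a_0,\dots,a_4)=(-1,\ -0.2,\ 0.36,\ 0.552,\ 0.4464).$$

The recurrence gives $(a_{j+1}-0.6a_j)^2+0.24a_j^2=0.4\cdot0.6^j$, so $a_j^2\le0.6^{j-1}$. Hence $|a_j|\le1$ for all $j$, and $|a_j|<\frac12$ for $j\ge4$.

It follows that $|e_j|\le1$ and, by (29), $|\ell_j|\le3$. Thus $x_1\ge0$, which keeps $\lambda_1$ at zero, and $1+\theta\ell_j\ge0$. The multiplier $\lambda_3$ and the variable $x_2$ remain zero until some $e_j$ exceeds $\frac12$.

For odd $m$, $(e_1,\dots,e_4)=(-0.6,\ 0.08,\ 0.456,\ 0.4992)$ and $|e_j|<\frac12$ afterwards. So $x_2^k=0$ for all $k$.

For even $m$, $e_3=0.552$, so $\lambda_3^{K+4}=0.026\,\theta$. Summing the second component of the $x$-update in (26) gives, for all $k$,

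$$x_2^k=\tfrac15\Big(\lambda_3^k+\sum_{j=1}^k\lambda_3^j\Big).$$

All terms are nonnegative, so $x_2^\infty\ge0.0052\,\theta$. This proves (27).

Between $1/(m+1)$ and $1/m$, the selection therefore changes by at least $1/(200(m+1))$, while the parameter changes by less than $1/m^2$. The claims on variation and Hölder continuity follow.

For $\theta=1/(2k+2)$ with $k\ge1$, (28) gives $|x^k-x^\infty|\ge\theta$ and $\|z^{k+1}-z^k\|_M=\sqrt2\,\theta$. The initial distance to the solution set stays bounded, so the order $1/k$ is attained.

Finally, let $0<\delta\le1/9$. Hold $\theta^k=0$ up to an arbitrarily large index $k_1$, set $\theta^{k_1+j}=j\delta$ for $j\le j_1=\lfloor\delta^{-1/2}\rfloor$, and keep it constant afterwards. For $j\le j_1$ we have $\lambda_1^{k_1+j}=\frac12-\frac12\delta j(j-1)\ge0$ and $x^{k_1+j}=0$. The tracking error at index $k_1+j_1$ is $j_1\delta\ge\sqrt\delta/2$. ■

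**Remark 3:** The example also applies to ADMM with $\beta=1$ and any $\sigma\in[0,1/5]$. Append two constraints whose matrix $A'$ satisfies $A'^TA'=(\frac52-\sigma)I-A^TA$. Since the iterates of (26) are uniformly bounded, the new right-hand sides can be chosen so large that the new multipliers, started at zero, stay zero. ADMM for the enlarged problem has $Q=\frac52I$ and reproduces (26).

## VII. CONCLUSIONS

With fixed step sizes and a fixed starting point, the methods (4) compute a continuous selection of a convex mp-QP on every open set where one exists. No second optimization over the optimal set is needed. On polytopes where the optimal set mapping is lower semicontinuous, the optimal uniform rate for this class is $1/k$ and the optimal Hölder exponent is $1/2$.

The computed selection can have infinite variation even when the minimum norm selection is linear. Under the range condition, warm starting gives the variation bound (23).

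The constant in Theorem 1 is explicit, whereas those in Theorems 2 and 4 have not been estimated and may be large. Adaptive step sizes, restarts and solution polishing are not covered.

## REFERENCES

[1] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, 2002.

[2] J. Spjøtvold, P. Tøndel, and T. A. Johansen, "Unique polyhedral representations of continuous selections for convex multiparametric quadratic programs," in *Proc. American Control Conf.*, 2005. See also *J. Optim. Theory Appl.*, vol. 134, pp. 177–189, 2007.

[3] B. Stellato, G. Banjac, P. Goulart, A. Bemporad, and S. Boyd, "OSQP: an operator splitting solver for quadratic programs," *Math. Program. Comput.*, vol. 12, 2020.

[4] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vision*, vol. 40, 2011.

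[5] R. T. Rockafellar, "Augmented Lagrangians and applications of the proximal point algorithm in convex programming," *Math. Oper. Res.*, vol. 1, 1976.

[6] B. Bank, J. Guddat, D. Klatte, B. Kummer, and K. Tammer, *Non-linear Parametric Optimization*. Birkhäuser, 1983.

[7] D. Klatte and G. Thiere, "Error bounds for solutions of linear equations and inequalities," *Z. Oper. Res.*, vol. 41, 1995.

[8] S. M. Robinson, "Solution continuity in monotone affine variational inequalities," *SIAM J. Optim.*, vol. 18, 2007.

[9] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes," in *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016.

[10] G. Gu and J. Yang, "Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems," *SIAM J. Optim.*, vol. 30, 2020.

[11] H. Brézis and P.-L. Lions, "Produits infinis de résolvantes," *Israel J. Math.*, vol. 29, 1978.

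[12] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optim. Lett.*, vol. 15, 2021.

[13] D. Boley, "Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs," *SIAM J. Optim.*, vol. 23, 2013.

[14] H. Lu and J. Yang, "On the geometry and refined rate of primal-dual hybrid gradient for linear programming," arXiv:2307.03664, 2023.

[15] M. Díaz, P. Izquierdo Lehmann, H. Lu, and J. Yang, "Active set identification and rapid convergence for degenerate primal-dual problems," arXiv:2602.10436, 2026.

[16] V. Ranjan and B. Stellato, "Verification of first-order methods for parametric quadratic optimization," arXiv:2403.03331, 2024.

[17] J. Bolte, E. Pauwels, and S. Vaiter, "Automatic differentiation of nonsmooth iterative algorithms," in *Advances in Neural Information Processing Systems*, 2022.

[18] D. Liao-McPherson, M. M. Nicotra, and I. Kolmanovsky, "Time-distributed optimization for real-time model predictive control: stability, robustness, and constraint satisfaction," *Automatica*, vol. 117, 2020.

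[19] A. Simonetto, "Time-varying convex optimization via time-varying averaged operators," arXiv:1704.07338, 2017.

[20] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[21] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Math. Program. Study*, vol. 14, 1981.

[22] B. He and X. Yuan, "Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective," *SIAM J. Imaging Sci.*, vol. 5, 2012.

[23] K. Bredies, E. Chenchene, D. A. Lorenz, and E. Naldi, "Degenerate preconditioned proximal point algorithms," *SIAM J. Optim.*, vol. 32, 2022.

[24] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[25] A. Vladimirov, L. Elsner, and W.-J. Beyn, "Stability and paracontractivity of discrete linear inclusions," *Linear Algebra Appl.*, vol. 312, 2000.

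[26] R. Meshulam, "On products of projections," *Discrete Math.*, vol. 154, 1996.
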